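# Sharp Quadratic Loss Bounds for On-line Linear Prediction When the Noise Level Is Unknown

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cesa-Bianchi, Long and Warmuth proved that gradient descent has total square loss at most $L+2WX\sqrt E+(WX)^2$, where $X$ bounds the instances and $L$ is the loss of the best linear predictor of norm at most $W$. Their algorithm must be given $W$, $X$, and a correct bound $E\ge L$. We give a variant that does not need $X$ and treats $E$ as a guess. It has exactly the same bound when the guess is right, and pays an additional $4WX(\sqrt L-\sqrt E)$ when it is wrong. This penalty is optimal up to an additive term that vanishes as $L\to\infty$. We then determine the cost of knowing nothing at all. If $B$ is the original bound with its parameters chosen in hindsight, and $Y$ is the largest label, then the best possible bound is $B+Y^2\ln(B/Y^2)$, to within an additive $O(Y^2)$. Finally, for known $W$, $X$, and $Y$, we characterize the achievable overheads over the tuned bound by an integral test.

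Keywords: on-line learning, gradient descent, square loss, inner product spaces, adaptive learning rates, lower bounds.

## 1 Introduction

We consider on-line prediction in a real inner product space $\mathcal X$. On each trial $t$ the learner

- sees an instance $\boldsymbol x_t\in\mathcal X$,
- announces a prediction $\hat y_t\in\boldsymbol R$,
- is shown the label $y_t\in\boldsymbol R$.

Nothing is assumed about how the sequence $\boldsymbol s=\langle(\boldsymbol x_t,y_t)\rangle_{t\le m}$ is produced. The learner's total loss, $\mathrm{Loss}(\boldsymbol s)=\sum_t(y_t-\hat y_t)^2$, is compared with

$$L_{\boldsymbol w}(\boldsymbol s)=\sum_t(y_t-(\boldsymbol w,\boldsymbol x_t))^2\qquad\text{and}\qquad L_W(\boldsymbol s)=\inf_{\|\boldsymbol w\|\le W}L_{\boldsymbol w}(\boldsymbol s).$$

We omit $\boldsymbol s$ when it is clear from the context.

The main theorem of Cesa-Bianchi, Long and Warmuth [CLW93, Theorem 4.3] concerns sequences with $\max_t\|\boldsymbol x_t\|\le X$ and $L_W\le E$. On these, gradient descent tuned to $W$, $X$, and $E$ achieves

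$$\mathrm{Loss}\le L_W+2WX\sqrt E+(WX)^2. \tag{1.1}$$

No algorithm does better when $L_W=E$ [CLW93, Theorem 7.1]. What can be improved is the hypothesis, since the learner needs three numbers that depend on data it has not seen. With the best choice of these numbers, (1.1) becomes

$$B(\boldsymbol s)=\inf_{\boldsymbol w\in\mathcal X}\Big(\sqrt{L_{\boldsymbol w}(\boldsymbol s)}+\|\boldsymbol w\|\max_t\|\boldsymbol x_t\|\Big)^2. \tag{1.2}$$

Several methods dispense with $E$ at the expense of the constants. For labels in $[-Y,Y]$ and $W=Y/X$, a doubling scheme gives $L_W+9.2(Y\sqrt{L_W}+Y^2)$ [CLW93, Theorem 4.4]. Auer, Cesa-Bianchi and Gentile [ACG02] replaced doubling with a learning rate computed from the learner's own loss.

For unrestricted labels, the best constants we know of come from on-line linear optimization. Foster, Rakhlin and Sridharan [FRS18], using a function of Osękowski [Ose05], obtain regret $2W(\sum_t\|\boldsymbol g_t\|^2)^{1/2}$ on the ball of radius $W$ against gradients $\boldsymbol g_t$. Grand-Clément, Kwon and Orabona [GKO26] prove the same bound by conic lifting and show that the constant 2 is optimal. With $\boldsymbol g_t=(\hat y_t-y_t)\boldsymbol x_t$, the Cauchy–Schwarz inequality turns this into

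$$\mathrm{Loss}\le L_W+4WX\sqrt{L_W}+4(WX)^2. \tag{1.3}$$

Vovk [Vov06] removed $W$ as well, for known $X$ and $Y$. In his bound in terms of $L_{\boldsymbol w}$, the leading excess term is $2\sqrt{X^2+1}\,(\|\boldsymbol w\|+Y)\sqrt{L_{\boldsymbol w}}$. In terms of the number of trials he proved, for each fixed $\boldsymbol w\ne0$,

$$\mathrm{Loss}\le L_{\boldsymbol w}+2YX\|\boldsymbol w\|\sqrt m+\tfrac32Y^2\ln m+O(1), \tag{1.4}$$

with a lower bound matching the $\sqrt m$ term only. Mayo, Hadiji and van Erven [MHE22] showed how to adapt to unknown scales without changing the rates of regret.

These results leave two questions. Must one give up the exact bound (1.1) to be protected against a wrong $E$? And how close to $B(\boldsymbol s)$ can a learner come with no information? We answer both with matching upper and lower bounds.

## 2 Overview of results

Our main result is Theorem 4.1. Given $W$ and an arbitrary guess $E\ge0$, a form of gradient descent with weight decay satisfies, on *every* sequence,

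$$\mathrm{Loss}\le L_W+2WX\sqrt E+(WX)^2+4WX\big(\sqrt{L_W}-\sqrt E\big)_+ . \tag{2.1}$$

Here $X=\max_t\|\boldsymbol x_t\|$ is not known to the algorithm, and the labels are unrestricted. Thus (2.1) contains (1.1). Whenever $L_W\ge E$, it is also smaller than (1.3) by $2WX\sqrt E+3(WX)^2$. In particular, the guess $E=0$ gives

$$\mathrm{Loss}\le L_W+4WX\sqrt{L_W}+(WX)^2. \tag{2.2}$$

Theorem 6.1 shows that any algorithm achieving (1.1) can be forced to within an additive $o(1)$ of the right-hand side of (2.1) as $L_W\to\infty$. By Theorem 6.2 and [CLW93, Theorem 7.1], none of the three coefficients in (2.2) can be lowered. Theorem 6.2 also shows that knowledge of $W$ is indispensable for bounds of this form.

To remove $W$ we therefore allow the bound to involve $Y=\max_t|y_t|$. Theorem 4.2 gives an algorithm with no inputs for which

$$\mathrm{Loss}\le B+Y^2\ln(B/Y^2)+12Y^2. \tag{2.3}$$

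This algorithm is assembled from known tools, and the main point is that its logarithmic term is exactly right. By Theorem 6.3, every algorithm suffers

$$\mathrm{Loss}\ge B+Y^2\ln(B/Y^2)-15Y^2 \tag{2.4}$$

on sequences with arbitrarily large $B$. The orthogonal instances used in the lower bound of [CLW93] cannot show this, since on them the constant prediction 0 has loss at most $B$. Our instances are tilted slightly toward a direction determined by the earlier labels.

Finally, suppose $W$, $X$, and $Y$ are known, as in [CLW93, Theorem 4.4]. Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing. Theorems 4.3 and 6.4 show that a bound

$$\mathrm{Loss}\le\big(\sqrt{L_W}+WX\big)^2+Y^2\varphi(L_W/Y^2)+C \tag{2.5}$$

is achievable for some constant $C$ *if and only if*

$$\int_1^\infty u^{-3/4}e^{-\varphi(u)/2}\,du<\infty. \tag{2.6}$$

For example, an overhead equal to $\frac12\ln u+c\ln\ln u$ for large $u$ is achievable exactly when $c>2$. The lower bound (2.4) and the necessity of (2.6) are for infinite-dimensional $\mathcal X$.

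Section 3 recalls the facts we use. Section 4 proves the upper bounds, and Section 5 applies the first of them to smooth functions. The lower bounds are in Section 6, and Section 7 lists what remains open.

## 3 Preliminaries

A prediction algorithm is a mapping from $(\mathcal X\times\boldsymbol R)^*\times\mathcal X$ to $\boldsymbol R$. We write $(u)_+=\max\{u,0\}$. The map $\Pi_W$ leaves vectors of norm at most $W$ unchanged and scales longer vectors to norm $W$. It does not increase the distance to any vector of norm at most $W$.

We use two published results. The first is the mixability of the square loss, which underlies the Aggregating Algorithm.

**Fact 3.1 ([Vov01]):** *Let $c>0$, let $\mu$ be a probability measure, and let $h$ be a measurable function with values in $[-c,c]$. There is a $p\in[-c,c]$ such that, for all $y\in[-c,c]$,*

$$(y-p)^2\le-2c^2\ln\int e^{-(y-h)^2/(2c^2)}\,d\mu .$$

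The second is the van Trees inequality. We need it only for the density $2\sin^2(\pi\xi)$ on $[1,2]$, whose Fisher information is $4\pi^2$.

**Fact 3.2 ([GL95]):** *Let $\xi$ have this density. Given $\xi$, let an observation be drawn from a finite set, with probabilities that are positive and smooth in $\xi$ and have Fisher information at most $I$. Then every function $\hat\xi$ of the observation satisfies $\mathbf E(\hat\xi-\xi)^2\ge1/(4\pi^2+I)$.*

## 4 Upper bounds for variants of gradient descent

### 4.1 Tuning to a guess

Fix $W>0$ and $E\ge0$, and put $\nu=\sqrt E$. For $a>0$ and $V\ge0$ define

$$\sigma(a,V)=\min\Big\{1,\frac{\sqrt V}{\nu+a}\Big\},\qquad S(a,V)=\max\Big\{\nu+2a,\ \sqrt{V+2a\nu+3a^2}\Big\},$$

$$\tau(a,V)=(\nu+a/2)\,\sigma(a,V)^2+S(a,V)-(\nu+2a).$$

In the algorithm, $V$ is the loss so far and $a$ is the current value of $WX$. As $V$ grows to $(\nu+a)^2$, the value $\sigma$ rises to 1 while $S$ stays constant. After that point $\sigma=1$ and $S$ increases. In both ranges,

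$$V=(\nu+a)^2\sigma^2+S^2-(\nu+2a)^2. \tag{4.1}$$

---

**Algorithm GW.** Input: $W>0$, $E\ge0$.

- Start with $\hat{\boldsymbol w}=0$, $V=0$, $\hat X=0$.
- On a trial with $\boldsymbol x_t=0$, predict 0 and change nothing. On any other trial:
  1. If $\|\boldsymbol x_t\|>\hat X$ and $V>0$, multiply $\hat{\boldsymbol w}$ by
  $$\lambda=\frac{\hat X\,\sigma(W\|\boldsymbol x_t\|,V)}{\|\boldsymbol x_t\|\,\sigma(W\hat X,V)}.$$
  2. Set $\hat X\leftarrow\max\{\hat X,\|\boldsymbol x_t\|\}$ and $a=W\hat X$.
  3. Predict $\hat y_t=(\hat{\boldsymbol w},\boldsymbol x_t)$. Let $r=y_t-\hat y_t$ and $V'=V+r^2$.
  4. Let $k=S(a,V)/S(a,V')$ and $g=\mathrm{sgn}(r)\sqrt{\sigma(a,V')^2-k^2\sigma(a,V)^2}$.
  5. Set $\hat{\boldsymbol w}\leftarrow\Pi_W\big(k\hat{\boldsymbol w}+gW\boldsymbol x_t/\hat X\big)$ and $V\leftarrow V'$.

Figure 4.1: Gradient descent with weight decay. (See Theorem 4.1.)

---

While $V'\le(\nu+a)^2$ we have $k=1$ and $g=r/(\nu+a)$. Step 5 is then the tuned update of [CLW93], followed by a projection. Weight decay begins only when the loss shows that the guess was wrong. Tuning by the learner's own loss is due to [ACG02], and shrinking the weights as the rate falls is familiar from dual averaging [Nes09]. The particular choice of $k$ and $g$ lets a single arbitrarily large error carry the algorithm from one regime to the other at no cost in the bound.

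The analysis maintains an affine lower bound on the *square root* of the comparison loss. Call the state $(\hat{\boldsymbol w},V,a)$ *valid* if, for all $\|\boldsymbol w\|\le W$,

$$\sigma(a,V)\sqrt{L_{\boldsymbol w}}\ \ge\ \tau(a,V)+a\Big(\tfrac12\|\boldsymbol z\|^2-(\boldsymbol z,\boldsymbol u)\Big). \tag{4.2}$$

Here $\boldsymbol z=\hat{\boldsymbol w}/W$, $\boldsymbol u=\boldsymbol w/W$, and $L_{\boldsymbol w}$ is taken over the trials completed so far. As long as $V=0$ we have $\hat{\boldsymbol w}=0$, and both sides vanish for every $a>0$.

We first deal with an increase in the size of the instances.

**Lemma 4.1:** *Steps 1 and 2 preserve validity.*

**Proof.** We may assume that $V>0$ and that $a$ increases to $a'$. Use primes for the values at $(a',V)$. Then $\lambda=\sigma'a/(\sigma a')\le1$ and $\boldsymbol z'=\lambda\boldsymbol z$. Multiplying (4.2) by $\sigma'/\sigma$ gives

$$\sigma'\sqrt{L_{\boldsymbol w}}\ge\sigma'\frac{\tau}{\sigma}+a'\Big(\tfrac\lambda2\|\boldsymbol z\|^2-(\boldsymbol z',\boldsymbol u)\Big)\ge\sigma'\frac{\tau}{\sigma}+a'\Big(\tfrac12\|\boldsymbol z'\|^2-(\boldsymbol z',\boldsymbol u)\Big).$$

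It remains to check that the continuous function $\tau/\sigma$ is nonincreasing in $a$. Where $\nu+a\ge\sqrt V$, it equals $\sqrt V(\nu+a/2)/(\nu+a)$, which is nonincreasing. Elsewhere it equals $S-3a/2$. Its derivative there is $(\nu+3a)/S-3/2$, which is at most 0 because $S\ge\nu+2a$. □

The next lemma is the core of the argument.

**Lemma 4.2:** *Steps 3–5 preserve validity.*

**Proof.** Divide the weights by $W$, the instances by $\hat X$, and the labels and $\nu$ by $a$. This leaves $\sigma$, $k$, and $g$ unchanged and divides both sides of (4.2) by $a$. So assume $W=\hat X=a=1$.

Let $(\boldsymbol x,y)$ be the new example, and use primes for values after the trial. Put $\Delta=\sigma'^2-\sigma^2\ge0$. We have $0<k\le1$ and $|g|\le1$. If $k<1$, then $S'>\nu+2$ and hence $\sigma'=1$. So in all cases $(1-k)\sigma'^2=1-k$. Together with (4.1), this gives

$$r^2=(\nu+1)^2\Delta+S'^2(1-k^2),\qquad g^2=k^2\Delta+(1-k^2).$$

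Since $g$ and $r$ have the same sign, the Cauchy–Schwarz inequality yields

$$gr\ge(\nu+1)k\Delta+S'(1-k^2).$$

From the definition of $\tau$ and $S=kS'$,

$$k\tau-\tau'=-(\nu+\tfrac12)(k\Delta+1-k)-S'(1-k^2)+(\nu+2)(1-k).$$

When the last two displays are added, both $\nu$ and $S'$ cancel. Therefore

$$k\tau-\tau'+gr-\frac{g^2}2\ \ge\ \frac{k(1-k)\Delta}{2}+\frac32(1-k)-\frac{1-k^2}2\ \ge\ (1-k)\Big(1-\frac k2\Big). \tag{4.3}$$

Now let $p=(\boldsymbol z,\boldsymbol x)$, $\omega=\|\boldsymbol z\|\le1$, and $\boldsymbol z^+=k\boldsymbol z+g\boldsymbol x$. We have $\sigma'^2=k^2\sigma^2+g^2$ and $L'_{\boldsymbol w}=L_{\boldsymbol w}+(y-(\boldsymbol u,\boldsymbol x))^2$. A second use of Cauchy–Schwarz, followed by (4.2), gives

$$\sigma'\sqrt{L'_{\boldsymbol w}}\ \ge\ k\sigma\sqrt{L_{\boldsymbol w}}+g\big(r+p-(\boldsymbol u,\boldsymbol x)\big)\ \ge\ k\tau+\frac{k\omega^2}2+gr+gp-(\boldsymbol z^+,\boldsymbol u).$$

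Also $\|\boldsymbol z^+\|^2\le k^2\omega^2+2kgp+g^2$ and $gp\ge-\omega$. Hence

$$\begin{aligned}
\sigma'\sqrt{L'_{\boldsymbol w}}-\Big[\tau'+\tfrac12\|\boldsymbol z^+\|^2-(\boldsymbol z^+,\boldsymbol u)\Big]
&\ge k\tau-\tau'+gr-\frac{g^2}2+(1-k)\Big(\frac{k\omega^2}2+gp\Big)\\
&\ge(1-k)\Big(1-\frac{k(1-\omega^2)}2-\omega\Big)\qquad\text{by (4.3)}\\
&\ge(1-k)\,\frac{(1-\omega)^2}2\ \ge\ 0 .
\end{aligned}$$

Thus (4.2) holds with $\boldsymbol z^+$. Finally, $\|\boldsymbol z^+\|^2-2(\boldsymbol z^+,\boldsymbol u)=\|\boldsymbol z^+-\boldsymbol u\|^2-\|\boldsymbol u\|^2$, and the projection does not increase this quantity. □

**Theorem 4.1:** *Let $W>0$ and $E\ge0$. For every $\boldsymbol s\in(\mathcal X\times\boldsymbol R)^*$, with $X=\max_t\|\boldsymbol x_t\|$, the algorithm $\mathbf{GW}_{W,E}$ satisfies*

$$\mathrm{Loss}(\boldsymbol s)\le L_W(\boldsymbol s)+2WX\sqrt E+(WX)^2+4WX\Big(\sqrt{L_W(\boldsymbol s)}-\sqrt E\Big)_+ .$$

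**Proof.** A trial with $\boldsymbol x_t=0$ adds the same amount to the loss and to $L_W$, so we may assume there are none. By Lemmas 4.1 and 4.2 the final state is valid, with $V=\mathrm{Loss}(\boldsymbol s)$ and $a=WX$. Write $L=L_W(\boldsymbol s)$. Since $\frac12\|\boldsymbol z\|^2-(\boldsymbol z,\boldsymbol u)\ge-\frac12$, inequality (4.2) implies

$$\sigma\sqrt L\ge\tau-a/2. \tag{4.4}$$

Suppose first that $V\le(\nu+a)^2$. Then $V=(\nu+a)^2\sigma^2$ and $\tau=(\nu+a/2)\sigma^2$. By (4.4),

$$L\ge2\nu\sigma\sqrt L-\nu^2\sigma^2\ge\nu(\nu+a)\sigma^2-a\nu .$$

Hence $V-L\le a(\nu+a)\sigma^2+a\nu\le2a\nu+a^2$.

Otherwise $\sigma=1$ and $\tau=S-3a/2$, so (4.4) says that $S\le\sqrt L+2a$. Then

$$V=S^2-2a\nu-3a^2\le L+4a\sqrt L-2a\nu+a^2=L+2a\nu+a^2+4a(\sqrt L-\nu).$$

The claimed bound holds in both cases. □

### 4.2 Predicting with no parameters

We now aggregate over all learning rates, in the spirit of [Vov06, MHE22]. Let $X_t=\max_{i\le t}\|\boldsymbol x_i\|$ and $Y_t=\max_{i\le t}|y_i|$, with $X_0=Y_0=0$. For $0<\beta<1$, *expert* $\beta$ starts from $\boldsymbol\theta_0=0$ and uses

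$$h_t(\beta)=\beta(\boldsymbol\theta_{t-1},\boldsymbol x_t)/X_t^2,\qquad\boldsymbol\theta_t=\boldsymbol\theta_{t-1}+(y_t-h_t(\beta))\boldsymbol x_t,$$

where $0/0=0$. Let $H(\beta)=\sum_t(y_t-h_t(\beta))^2$. Normalizing by the running maximum is a known device (see [OCC15]). We include the short analysis because the constants matter.

**Lemma 4.3:** *For all $\boldsymbol w\in\mathcal X$, $\ H(\beta)\le X_m^2\|\boldsymbol w\|^2/\beta+L_{\boldsymbol w}/(1-\beta)$.*

**Proof.** Let $r_t=y_t-h_t$, $v_t=y_t-(\boldsymbol w,\boldsymbol x_t)$, and $\Phi_t=\beta\|\boldsymbol\theta_t\|^2/X_t^2$. Since $X_t$ is nondecreasing, $\Phi_t\le\Phi_{t-1}+2r_th_t+\beta r_t^2$. Also $\Phi_m\ge2(\boldsymbol\theta_m,\boldsymbol w)-X_m^2\|\boldsymbol w\|^2/\beta$. As $(\boldsymbol w,\boldsymbol x_t)-h_t=r_t-v_t$, these combine to give

$$\frac{X_m^2\|\boldsymbol w\|^2}{\beta}\ge\sum_t\big((2-\beta)r_t^2-2r_tv_t\big)\ge\sum_t\Big(r_t^2-\frac{v_t^2}{1-\beta}\Big).\qquad\Box$$

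The master algorithm, shown in Figure 4.2, clips to the range of the labels seen so far, following [Ger13, Cut19, MHE22].

---

**Algorithm GA.** Input: a probability measure $\rho$ on $(0,1)$.

- Start with $\Lambda_0(\beta)=0$ for all $\beta$.
- On trial $t$, let a tilde denote clipping to $[-Y_{t-1},Y_{t-1}]$.
  1. If $Y_{t-1}=0$, predict 0. Otherwise predict the $p$ of Fact 3.1 for $c=Y_{t-1}$, $h=\tilde h_t$, and $d\mu\propto e^{-\Lambda_{t-1}/(2c^2)}d\rho$.
  2. Set $\Lambda_t(\beta)=\Lambda_{t-1}(\beta)+(\tilde y_t-\tilde h_t(\beta))^2$.

Figure 4.2: Aggregation over learning rates. (See Theorems 4.2 and 4.3.)

---

**Lemma 4.4:** *Let $Y>0$ be at least $\max_t|y_t|$, and let $I\subseteq(0,1)$ be an interval with $\rho(I)>0$. Then $\mathbf{GA}_\rho$ satisfies*

$$\mathrm{Loss}\le\sup_{\beta\in I}H(\beta)+2Y^2\ln\frac1{\rho(I)}+2Y^2.$$

**Proof.** Let $F_t(c)=-2c^2\ln\int e^{-\Lambda_t/(2c^2)}d\rho$. By Jensen's inequality, $F_t$ is nondecreasing in $c$. If $Y_{t-1}>0$, Fact 3.1 gives

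$$(\tilde y_t-\hat y_t)^2\le F_t(Y_{t-1})-F_{t-1}(Y_{t-1})\le F_t(Y_t)-F_{t-1}(Y_{t-1}).$$

On trials with $Y_{t-1}=0$ all clipped losses are 0. Hence $\sum_t(\tilde y_t-\hat y_t)^2\le F_m(Y)$. Clipping does not increase distances, so $\Lambda_m\le H$, and therefore $F_m(Y)\le\sup_IH+2Y^2\ln(1/\rho(I))$.

To return to the true labels, put $d=|y_t-\tilde y_t|=Y_t-Y_{t-1}$. Then

$$(y_t-\hat y_t)^2-(\tilde y_t-\hat y_t)^2\le4dY_{t-1}+d^2\le2(Y_t^2-Y_{t-1}^2).$$

These corrections sum to at most $2Y^2$. □

Let $\rho_0$ be the measure under which $\zeta=\ln(\beta/(1-\beta))$ has density $\frac12(1+|\zeta|)^{-2}$.

**Theorem 4.2:** *Let $\boldsymbol s$ be any sequence, with $X=\max_t\|\boldsymbol x_t\|$ and $Y=\max_t|y_t|>0$. For all $\boldsymbol w\in\mathcal X$ and all positive $a\ge X\|\boldsymbol w\|$ and $b\ge\sqrt{L_{\boldsymbol w}(\boldsymbol s)}$, the algorithm $\mathbf{GA}_{\rho_0}$ satisfies*

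$$\mathrm{Loss}(\boldsymbol s)\le(a+b)^2+Y^2\Big[\Big(\ln\frac{ab}{Y^2}\Big)_++4\ln\Big(2+\Big|\ln\frac ab\Big|\Big)+3.1\Big]. \tag{4.5}$$

*In particular, $\mathrm{Loss}(\boldsymbol s)\le B(\boldsymbol s)+Y^2\ln(B(\boldsymbol s)/Y^2)+12Y^2$.*

**Proof.** Measure labels in units of $Y$, so that $Y=1$. Let $\zeta^*=\ln(a/b)$ and $\delta=\min\{1,(ab)^{-1/2}\}$. By Lemma 4.3,

$$H(\beta)\le\frac{a^2}\beta+\frac{b^2}{1-\beta}=(a+b)^2+2ab\big(\cosh(\zeta-\zeta^*)-1\big).$$

Let $I$ be the set of $\beta$ with $|\zeta-\zeta^*|\le\delta$. Since $\cosh\delta-1\le0.55\delta^2$, the last term is at most 1.1 on $I$. Moreover $\rho_0(I)\ge\delta/(2+|\zeta^*|)^2$. Lemma 4.4 now gives (4.5).

If $ab\ge1$, use $\ln(ab)\le\ln((a+b)^2)-|\zeta^*|$ and the inequality $4\ln(2+u)-u\le3.6$ for $u\ge0$. They turn (4.5) into

$$\mathrm{Loss}\le(a+b)^2+\ln((a+b)^2)+6.7. \tag{4.6}$$

Now fix $\boldsymbol w$ and take $a=X\|\boldsymbol w\|$ and $b=\sqrt{L_{\boldsymbol w}}$. Then $a+b\ge\max_t|y_t|=1$. If $ab<1$, enlarge the pair as follows. If both numbers are below 1, raise both to 1. Otherwise raise the smaller to the reciprocal of the larger. This makes $ab=1$, increases $(a+b)^2$ by at most 3, and increases its logarithm by at most $\ln4$. Apply (4.6), note that $6.7+3+\ln4<12$, and take the infimum over $\boldsymbol w$. □

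Since $L_W\le mY^2$, bound (4.5) also implies (1.4) with $\frac32$ replaced by $\frac12+o(1)$, and without knowledge of $X$ or $Y$.

### 4.3 Choosing the overhead

When $W$, $X$, and $Y$ are known, the prior can be matched to any overhead that passes the integral test.

**Theorem 4.3:** *Let $W,X,Y>0$, and let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and satisfy (2.6). There are a measure $\rho$ and a constant $C$ such that $\mathbf{GA}_\rho$ satisfies (2.5) on all sequences with $\max_t\|\boldsymbol x_t\|\le X$ and $\max_t|y_t|\le Y$.*

**Proof.** Take $Y=1$ and $a=WX$. Let $\rho$ be the distribution of $\beta=a/(a+b)$, where $b\ge1$ has density $Z^{-1}b^{-1/2}e^{-\varphi(b^2)/2}$. The substitution $u=b^2$ and (2.6) show that the normalizer $Z$ is finite.

Put $\ell=\max\{4,\sqrt{L_W}\}$, and let $I$ correspond to $b\in[\ell-\sqrt\ell,\ell]$. On $I$ we have $b\ge\ell/2$, so Lemma 4.3 gives

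$$H(\beta)\le\frac{a^2}\beta+\frac{\ell^2}{1-\beta}=(a+\ell)^2+\frac{a(\ell-b)^2}{b}\le(a+\ell)^2+2a .$$

Also $\rho(I)\ge Z^{-1}e^{-\varphi(\ell^2)/2}$. By Lemma 4.4,

$$\mathrm{Loss}\le(a+\ell)^2+\varphi(\ell^2)+2a+2\ln Z+2.$$

For $L_W\ge16$ this is (2.5). For $L_W<16$ the right-hand side is a constant. □

## 5 Application to smooth functions

Let $\mathrm{SMO}_W$ be the class of absolutely continuous $f:[0,\infty)\to\boldsymbol R$ with $f(0)=0$ and $\int_0^\infty f'(u)^2du\le W^2$. The reduction of [FM91, CLW93] carries Theorem 4.1 over to this class.

**Corollary 5.1:** *For all $W>0$ and $E\ge0$ there is an algorithm with the following property. On any sequence in $([0,\infty)\times\boldsymbol R)^*$, with $X=\max_tx_t$ and $L=\inf_{f\in\mathrm{SMO}_W}\sum_t(f(x_t)-y_t)^2$,*

$$\mathrm{Loss}\le L+2W\sqrt{XE}+W^2X+4W\sqrt X\big(\sqrt L-\sqrt E\big)_+ .$$

*Trial $t$ takes $O(\log(t+1))$ operations on reals.*

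**Proof.** Run **GW** in $L^2[0,\infty)$ on the indicator functions $\chi_t$ of the intervals $[0,x_t]$. Since $f(x_t)=(f',\chi_t)$ and $\|\chi_t\|=\sqrt{x_t}$, the bound follows from Theorem 4.1.

Store the hypothesis as $\kappa\sum_i\alpha_i\chi_i$, together with its norm. A rescaling changes only $\kappa$ and the norm. An update adds one term, and the new norm is computed from the old one and the prediction. The prediction at $x$ is $\kappa(\sum_{x_i\le x}\alpha_ix_i+x\sum_{x_i>x}\alpha_i)$. A standard balanced search tree with subtree sums supports this query, and insertions, in logarithmic time. □

## 6 Lower bounds

### 6.1 Unrestricted labels

In this subsection $\mathcal X$ is any nonzero inner product space. The first theorem shows that the penalty in Theorem 4.1 is forced.

**Theorem 6.1:** *Let $W,X>0$ and $E\ge0$. Suppose an algorithm has loss at most $(\sqrt E+WX)^2$ whenever $\max_t\|\boldsymbol x_t\|\le X$ and $L_W\le E$. Put $M=(\sqrt E+2WX)^2$. Then for every $L\ge2M$ there is a sequence of two trials with $\|\boldsymbol x_t\|=X$, $L_W=L$, and*

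$$\mathrm{Loss}\ge L+2WX\sqrt E+(WX)^2+4WX\big(\sqrt{L-M}-\sqrt E\big).$$

This differs from the upper bound of Theorem 4.1 by at most $4WXM/\sqrt L$.

**Proof.** Scale so that $W=X=1$, and let $\nu=\sqrt E$. Both instances are the same unit vector $\boldsymbol x$. By symmetry assume $\hat y_1\le0$, and let $y_1=\nu+1$. The first trial then costs at least $(\nu+1)^2$. If $y_2$ were 1, the vector $\boldsymbol w=\boldsymbol x$ would have total loss $E$, and the algorithm could afford no further loss. Hence $\hat y_2=1$.

Take instead $y_2=-Z$, where $Z=1+\sqrt{L-M}\ge\nu+3$. The mean of the two labels is at most $-1$, so the best predictor in the unit ball is $-\boldsymbol x$. Thus $L_W=(\nu+2)^2+(Z-1)^2=L$, while

$$\mathrm{Loss}\ge(\nu+1)^2+(Z+1)^2=L+4\sqrt{L-M}-2\nu+1.\qquad\Box$$

The next theorem applies to all algorithms, whether or not they achieve (1.1). Its proof is the square-loss version of the argument in [GKO26, Theorem 5.3].

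**Theorem 6.2:** *Let $W,X>0$ and $c,K\ge0$. Suppose an algorithm satisfies $\mathrm{Loss}\le L_W+cWX\sqrt{L_W}+K$ whenever $\max_t\|\boldsymbol x_t\|\le X$. Then $c\ge4$. Moreover, for each $W'>(c/2-1)W$, its loss is unbounded over such sequences with $L_{W'}=0$.*

**Proof.** Take $X=1$, and let every instance be the same unit vector. Let $p$ be the prediction after some history, and append the label $-Z$. As $Z\to\infty$,

$$\mathrm{Loss}-L_W\ge(Z+p)^2-(Z-W)^2-O(1)=2(p+W)Z-O(1),$$

while $\sqrt{L_W}\le Z+O(1)$. So every prediction is at most $(c/2-1)W$.

If all labels equal $W$, the loss stays below $K$, so the predictions converge to $W$. This gives $c\ge4$. If all labels equal $W'$, the loss grows linearly with the number of trials. □

### 6.2 Bounded labels

From now on $\mathcal X$ is infinite-dimensional. We scale so that $X=Y=1$, which replaces $W$ by $WX/Y$. Fix $W>0$, an algorithm, and an orthonormal family $\{\boldsymbol e_i,\boldsymbol f_i,\boldsymbol g_i:i\ge1\}$. Define

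$$\varepsilon_i^2=\min\Big\{1,\frac1{W\sqrt i}\Big\},\qquad d_i=\varepsilon_i\sqrt i,\qquad D_n=\sum_{i\le n}d_i^2,$$

with $\varepsilon_i>0$. The adversary plays in rounds. Round $i$ consists of two trials.

1. The instance is $\boldsymbol e_i$. Its label $\alpha_i\in\{-1,1\}$ is chosen so that its product with the prediction is nonpositive.
2. The instance is the *probe*
$$\frac{\varepsilon_i}{\sqrt i}\sum_{j\le i}\alpha_j\boldsymbol e_j+\sqrt{1-\varepsilon_i^2}\,\boldsymbol f_i,$$
which is a unit vector. Call its label $y_i\in\{-1,1\}$ and the algorithm's prediction $p_i$.

With a fixed rule for ties in the first trial, $p_i$ is a function of $y_1,\dots,y_{i-1}$ alone. The idea is that a learner with learning rate $\beta$ would predict about $\beta d_i$ on the probe. The probes thus make the learner estimate its own learning rate from noisy labels. The $\varepsilon_i$ are small enough that this costs the adversary only a constant.

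Call an integer $n$ *admissible* if $n\ge\max\{W^2,W^{-2}\}$, and put $\beta_n=W/(6\sqrt n)$. The sequence $d_i$ is nondecreasing and $d_i^2/i$ is nonincreasing. The latter gives $D_i\ge id_i^2/2$. Also $\sum_{i\le n}\varepsilon_i^2\le2\sqrt n/W$, and $d_n^2=\sqrt n/W$ for admissible $n$. Hence, for admissible $n$, $0<\beta\le2\beta_n$, and $i\le n$,

$$\beta\le\frac13,\qquad(\beta d_i)^2\le\frac{W}{9\sqrt n}\le\frac19,\qquad\beta\sum_{j\le n}\varepsilon_j^2\le\frac23,\qquad D_n\ge\frac{n^{3/2}}{2W}. \tag{6.1}$$

**Lemma 6.1:** *Let $n$ be admissible, $\beta\in[\beta_n,2\beta_n]$, and $y_1,\dots,y_n\in\{-1,1\}$. The first $n$ rounds can be extended to a sequence $\boldsymbol s$ with unit instances, labels in $[-1,1]$ whose squares sum to at most $37n$, and*

$$\mathrm{Loss}(\boldsymbol s)-\Big(\sqrt{L_W(\boldsymbol s)}+W\Big)^2\ge\sum_{i\le n}\big[(y_i-p_i)^2-(y_i-\beta d_i)^2\big]-2 .$$

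**Proof.** Let $r_i=y_i-\beta d_i$, so that $|r_i|\le4/3$. Put

$$c_i=\frac{\beta r_i\sqrt{1-\varepsilon_i^2}}{1-\beta\varepsilon_i^2},\qquad\boldsymbol w_0=\sum_{i\le n}(\beta\alpha_i\boldsymbol e_i+c_i\boldsymbol f_i).$$

We have $c_i^2\le\beta^2r_i^2/(1-\beta\varepsilon_i^2)\le3\beta^2$, so $\beta^2n\le\|\boldsymbol w_0\|^2\le4\beta^2n<W^2$. Since $W^2/\beta^2\le36n$, the number $R=(W^2-\|\boldsymbol w_0\|^2)/\beta^2$ lies in $(0,35n]$.

Append $N=\lceil R\rceil$ trials with instances $\boldsymbol g_1,\dots,\boldsymbol g_N$ and labels $z_j=\pm\sqrt{R/N}$. Choose each sign so that the product of label and prediction is nonpositive. The squared labels now sum to $2n+R\le37n$, and

$$\mathrm{Loss}(\boldsymbol s)\ge n+R+\sum_{i\le n}(y_i-p_i)^2. \tag{6.2}$$

Let $\boldsymbol w=\boldsymbol w_0+\beta\sum_jz_j\boldsymbol g_j$. Then $\|\boldsymbol w\|=W$, so by Cauchy–Schwarz

$$\big(\sqrt{L_W}+W\big)^2\le\frac{\|\boldsymbol w\|^2}\beta+\frac{L_{\boldsymbol w}}{1-\beta}. \tag{6.3}$$

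We evaluate the right-hand side by pairing each trial with one coordinate of $\boldsymbol w$. A trial with instance $\boldsymbol e_i$ or $\boldsymbol g_j$ and label $y$ contributes $\beta y^2+(1-\beta)y^2=y^2$. On probe $i$ the error of $\boldsymbol w$ is

$$r_i-c_i\sqrt{1-\varepsilon_i^2}=\frac{(1-\beta)r_i}{1-\beta\varepsilon_i^2}.$$

Together with the coordinate $c_i$, this probe contributes

$$\frac{\beta(1-\varepsilon_i^2)+(1-\beta)}{(1-\beta\varepsilon_i^2)^2}\,r_i^2=\frac{r_i^2}{1-\beta\varepsilon_i^2}\le r_i^2+\frac83\beta\varepsilon_i^2 .$$

By (6.1), the right-hand side of (6.3) is at most $n+R+\sum_ir_i^2+16/9$. Subtracting this from (6.2) proves the lemma. □

What remains is a one-dimensional estimation problem. We first treat it with the van Trees inequality, which was used for regret lower bounds in [GGHS19].

**Theorem 6.3:** *Let $W,X,Y>0$, and let $n\ge\max\{(WX/Y)^2,(WX/Y)^{-2}\}$ be an integer. For every algorithm there is a sequence with $\|\boldsymbol x_t\|=X$ for all $t$, $\max_t|y_t|=Y$, $\sum_ty_t^2\le37nY^2$, and*

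$$\mathrm{Loss}\ge\big(\sqrt{L_W}+WX\big)^2+Y^2\ln\frac{WX\sqrt n}{Y}-11Y^2. \tag{6.4}$$

*In particular, for every algorithm and every $n\ge1$, inequality (2.4) holds on a sequence with $nY^2\le B\le37nY^2$.*

The algorithm here may depend on $W$, $X$, $Y$, and $n$.

**Proof.** Take $X=Y=1$. Let $m_i=\beta_nd_i$, $I_i=\sum_{j\le i}m_j^2$, and $J=4\pi^2$. Draw $\xi$ as in Fact 3.2 and set $\beta=\xi\beta_n$. Given $\xi$, draw the probe labels independently from $\{-1,1\}$ with means $\beta d_i=\xi m_i$.

The Fisher information of $y_1,\dots,y_{i-1}$ is

$$\sum_{j<i}\frac{m_j^2}{1-\xi^2m_j^2}\le\frac{I_{i-1}}{1-4m_i^2}.$$

Applying Fact 3.2 to $\hat\xi=p_i/m_i$ gives

$$\mathbf E\big[(y_i-p_i)^2-(y_i-\beta d_i)^2\big]=\mathbf E(p_i-\xi m_i)^2\ge\frac{m_i^2-4m_i^4}{J+I_{i-1}} .$$

By (6.1), $I_n\ge W\sqrt n/72$. Using $u\ge\ln(1+u)$,

$$\sum_{i\le n}\frac{m_i^2}{J+I_{i-1}}\ge\ln\frac{J+I_n}J\ge\ln(W\sqrt n)-\ln(288\pi^2)\ge\ln(W\sqrt n)-8 .$$

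For the other term, $J+I_{i-1}\ge I_i\ge im_i^2/2$. By (6.1) with $\beta=2\beta_n$,

$$\sum_{i\le n}\frac{4m_i^4}{J+I_{i-1}}\le\sum_{i\le n}\frac{8m_i^2}i=8\beta_n^2\sum_{i\le n}\varepsilon_i^2\le\frac49 .$$

So for some outcome of $\xi$ and the labels, the sum in Lemma 6.1 is at least $\ln(W\sqrt n)-9$. This proves (6.4).

For the last claim take $W=\sqrt n$. Since $B\le(\sqrt{L_W}+W)^2$, we get $\mathrm{Loss}\ge B+\ln n-11$. The choice $\boldsymbol w=0$ in (1.2) shows that $B\le37n$, and $\ln37<4$, so (2.4) follows. Finally, the triangle inequality on the $n$ trials with instances $\boldsymbol e_i$ gives $\sqrt n\le\sqrt{L_{\boldsymbol w}}+\|\boldsymbol w\|$ for all $\boldsymbol w$. Hence $B\ge n$. □

The rounds do not depend on $n$, so the adversary can threaten to stop at every scale. This yields the converse of Theorem 4.3. The counting of disjoint events in the proof follows Rissanen's lower bound for universal coding [Ris84].

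**Theorem 6.4:** *Let $W,X,Y>0$, and let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that, for some constant $C$, an algorithm satisfies (2.5) on all sequences with $\max_t\|\boldsymbol x_t\|\le X$ and $\max_t|y_t|\le Y$. Then (2.6) holds.*

**Proof.** Take $X=Y=1$. The sequence in Lemma 6.1 has $L_W\le37n$. Therefore, for all admissible $n$, all $\beta\in[\beta_n,2\beta_n]$, and all probe labels,

$$\sum_{i\le n}\big[(y_i-p_i)^2-(y_i-\beta d_i)^2\big]\le\varphi(37n)+C+2. \tag{6.5}$$

Define probability measures $Q$ and $P_\beta$ on infinite sequences of probe labels by the conditional probabilities

$$Q(y_i\mid y_1,\dots,y_{i-1})=\frac{e^{y_ip_i}}{2\cosh p_i},\qquad P_\beta(y_i\mid y_1,\dots,y_{i-1})=\frac{e^{y_i\beta d_i}}{2\cosh(\beta d_i)} .$$

Since $u^2/2-u^4/12\le\ln\cosh u\le u^2/2$ for all $u$,

$$\ln\frac{Q(y_1,\dots,y_n)}{P_\beta(y_1,\dots,y_n)}\ge-\frac12\sum_{i\le n}\big[(y_i-p_i)^2-(y_i-\beta d_i)^2\big]-\frac1{12}\sum_{i\le n}(\beta d_i)^4 .$$

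By (6.1) the last sum is at most $W^2/81$. So there is a constant $c>0$ such that, for $n$ and $\beta$ as in (6.5) and every event $\Omega$ determined by $y_1,\dots,y_n$,

$$Q(\Omega)\ge c\,e^{-\varphi(37n)/2}P_\beta(\Omega). \tag{6.6}$$

We now construct many disjoint events. Let $T_n=D_n^{-1}\sum_{i\le n}d_iy_i$. Suppose $n$ is admissible and $0<\beta\le2\beta_n$. Under $P_\beta$ the labels are independent with means $\tanh(\beta d_i)$. By (6.1), the variance of $T_n$ is at most $1/D_n\le2Wn^{-3/2}$. By (6.1) and $|\tanh u-u|\le|u|^3/3$, its mean is within $W^2/(81n)$ of $\beta$. Hence, for a constant $K>0$ depending only on $W$,

$$\mathbf E_\beta(T_n-\beta)^2\le K^2n^{-3/2}. \tag{6.7}$$

Put $n_k=16^k$, $\gamma_k=\beta_{n_k}=4^{-k}W/6$, and $\delta_k=Kn_k^{-3/4}=8^{-k}K$. Choose $k_0$ so that $n_{k_0}$ is admissible and $\sum_{k\ge k_0}(\delta_k/\gamma_k)^2\le1/64$. For $k\ge k_0$, let $G_k$ consist of the points $\gamma_k,\ \gamma_k+5\delta_k,\ \gamma_k+10\delta_k,\dots$ that are at most $2\gamma_k$. Then $|G_k|\ge2^kW/(30K)$. For $\beta\in G_k$ define

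$$\Omega_{k,\beta}=\big\{|T_{n_k}-\beta|\le2\delta_k\big\}\cap\bigcap_{k_0\le j<k}\big\{T_{n_j}<\tfrac34\gamma_j\big\}.$$

For equal $k$ these events are disjoint because of the spacing of $G_k$. For different $k$ they are disjoint because $T_{n_k}\ge\gamma_k-2\delta_k\ge\frac34\gamma_k$ on $\Omega_{k,\beta}$.

By (6.7) and Markov's inequality, the first condition in $\Omega_{k,\beta}$ fails with $P_\beta$-probability at most $1/4$. For $j<k$ we have $\beta\le\gamma_j/2$, so the $j$th condition fails with probability at most $16(\delta_j/\gamma_j)^2$. These bounds sum over $j$ to at most $1/4$. Thus $P_\beta(\Omega_{k,\beta})\ge1/2$, and (6.6) gives

$$1\ge\sum_{k\ge k_0}\sum_{\beta\in G_k}Q(\Omega_{k,\beta})\ge\frac{cW}{60K}\sum_{k\ge k_0}2^ke^{-\varphi(37n_k)/2}.$$

Since $\varphi$ is nondecreasing, the part of the integral (2.6) over $[37n_k,37n_{k+1}]$ is at most a constant times $2^ke^{-\varphi(37n_k)/2}$. Hence the integral converges. □

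## 7 Discussion and conclusions

The tuned bound (1.1) can be kept exactly while removing the knowledge of $X$ and protecting the learner against any error in $E$. The cost of not knowing $E$ depends on the labels. With unrestricted labels, the coefficient of $WX\sqrt{L_W}$ must double. With bounded labels it is unchanged, and the cost is the logarithmic term described by (2.6).

Three questions remain. First, we have shown that Theorem 4.1 is optimal at $L_W=E$ and, up to $o(1)$, as $L_W\to\infty$. We do not claim optimality in between, and the full family of optimal trade-off curves is unknown.

Second, **GW** costs about as much per trial as gradient descent, whereas **GA** integrates over a continuum of learning rates. We do not know whether (2.3) can be achieved with a single weight vector.

Third, the sequences of Theorem 6.3 span on the order of $n$ dimensions. It would be interesting to find the smallest dimension in which the logarithmic overhead is necessary.
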